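\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\bP}{\boldsymbol{\Phi}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]
\allowdisplaybreaks

\title{Null Vectors of Restricted Isometries and Optimal Null Space Constants for Generalized $J$-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the null space constant (NSC) of a penalty $J$ can be when the restricted isometry constant (RIC) $\delta_s$ of the sensing matrix is given. We introduce explicit cones $\cC_n$ with two properties: every null vector of such a matrix lies in $\cC_{s-1}$, and every vector of $\cC_s$ is a null vector of such a matrix. This yields an NSC bound for an arbitrary penalty, with no separability or concavity assumption, which is optimal up to one unit in the order $s$. The cones also account for the column norms, through $\delta_1$. For every separable concave penalty we obtain a bound in terms of $\delta_1$, $\delta_s$ and the scale function, and prove that it is attained in the limit of large sparsity. For unit norm columns the resulting recovery thresholds exceed those known to be sharp for general matrices. For example, the limiting threshold on $\delta_{2K}$ for $l_{1/2}$ minimization rises from $0.8576$ to a value between $0.9101$ and $0.9116$.
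\end{abstract}

\section{Introduction}
\subsection{Overview}
The basic task of compressed sensing~\cite{CT} is to find a $K$-sparse vector $\bv x\in\real^N$ from $\bv y=\bP\bv x\in\real^M$, where $M<N$. A standard approach is to choose a penalty $J$ and solve
\begin{equation*}
P_J:\quad \min_{\bv x\in\real^N}J(\bv x)\quad\text{s.t.}\quad \bv y=\bP\bv x .
\end{equation*}
Common choices are $J(\bv x)=\sum_i f(x_i)$, with $f$ one of
\begin{equation}\label{eq:examples}
|x|^p,\qquad \ln(1+|x|^p),\qquad 1-e^{-|x|^p},\qquad \int |x|^{q}\,d\nu(q).
\end{equation}
Here $0<p\le1$, and $\nu$ is a probability measure whose support lies in $(0,p]$ and contains $p$. Nonseparable penalties are used as well~\cite{TW}. For concave $f$, the success of $P_J$ is governed by the null space constant (NSC) $\gamma(J,\bP,K)$. All $K$-sparse vectors are recovered if $\gamma<1$, and some are not if $\gamma>1$~\cite{GN}. Since $\gamma$ is hard to compute, it is usually estimated through the restricted isometry constants (RICs) $\delta_s$ of $\bP$.

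\subsection{Relevant literature on the NSC and the RIP}
Yang \emph{et al.}~\cite{YSMGS} bounded the NSC of $l_p$ minimization in terms of a RIC. Mukhopadhyay~\cite{Muk} extended their bound to general concave $f$ by introducing the scale function $g(r)=\sup_{y>0}f(ry)/f(y)$. For even $s\ge2K$, $L=s-K$ and $\delta=\delta_s<1$, the main theorem of~\cite{Muk} gives
\begin{equation}\label{eq:old}
\gamma(J,\bP,K)\le\frac{K}{L+1}\,g(\zeta_f),\qquad
\zeta_f=C_f\,\frac{\sqrt2+1}{2}\,\frac{L+1}{\sqrt{KL}}\,\frac{\delta}{1-\delta},
\end{equation}
where $C_f\ge1$ depends on $f$ and $L$.

Sharp recovery conditions are known for particular penalties. Cai and Zhang~\cite{CZ} proved that $\delta_{tK}<\sqrt{(t-1)/t}$ suffices for $l_1$ minimization and is sharp for $t\ge4/3$. For $l_p$ minimization, Zhang and Li~\cite{ZL} proved a sufficient condition that can be written as
\begin{equation}\label{eq:ZL}
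\delta_{2K}<\min_{r\ge1}\frac{r^2+1}{r^2+2r^p-1}.
\end{equation}
It matches the counterexamples of Davies and Gribonval~\cite{DG}. Conditions of other orders appear in~\cite{GCN,SX}. For general convex penalties, Traonmilin, Gribonval and Vaiter~\cite{TGV} work with separate necessary and sufficient RIC conditions.

The counterexamples of~\cite{DG,CZ} have Gram matrices proportional to $\bv I-\bv z\bv z^\top/\|\bv z\|_2^2$, and their squared column norms are close to $1+\delta$. Many sensing matrices in use have columns of norm exactly or nearly one. This raises three questions.
\begin{enumerate}
\item Which vectors can lie in the null space of a matrix with a given RIC? An answer would settle the NSC problem for all penalties at once.
\item What is the best replacement for~\eqref{eq:old} when the column norms are also known?
\item Does the barrier~\eqref{eq:ZL} persist for unit norm columns?
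\end{enumerate}

\subsection{Contribution and Organization}
Section~\ref{sec:prelim} presents a sampling lemma and defines the cones $\cC_n$. In Section~\ref{sec:main} we answer the first question up to one unit in the order of the RIC. We deduce the main theorem, which bounds the NSC of an arbitrary penalty. It also identifies the limiting worst-case NSC for every concave $f$ and all values of $\delta_1$ and $\delta_s$. A supplementary bound improves on~\eqref{eq:old} at every finite size. Section~\ref{sec:recovery} determines the limiting recovery threshold for unit norm columns and answers the third question in the negative for all $0<p<1$. Section~\ref{sec:numerical} evaluates the bounds. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
The vector $\bv x_S$ agrees with $\bv x$ on $S$ and vanishes on the complement $S^C$. We write $\cN(\bP)$ for the null space of $\bP$, $\bv e_i$ for the standard basis vectors, $\bv 1_S$ for the indicator vector of $S$, and $x_+=\max\{x,0\}$. The symbol $\preceq$ denotes the positive semidefinite order. Throughout,
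\[
0<\delta<1,\qquad 0\le\eta\le\delta,\qquad \kappa=\frac{1+\delta}{1-\delta}.
\]

\subsection{Definitions}
\begin{define}
An even function $f$ with $f(0)=0$ is \emph{sparsity promoting} if it is positive, nondecreasing and concave on $(0,\infty)$. Its \emph{scale function} is $g(r)=\sup_{y>0}f(ry)/f(y)$.
\end{define}
This class contains the one in~\cite{Muk}. As observed there, it follows directly from the definition that $g$ is nondecreasing, $g(r)/r$ is nonincreasing, $g(1)=1$ and $g(rr')\le g(r)g(r')$. In particular, $g$ is continuous on $(0,\infty)$. All the functions in~\eqref{eq:examples} have $g(r)=r^p$ for $r\ge1$ \cite[Section~2.7]{Muk}.

\begin{define}
For any $J:\real^N\to[0,\infty)$ and $\mathcal Z\subset\real^N$, let $\gamma(J,\mathcal Z,K)$ be the least $\gamma\ge0$ such that $J(\bv z_S)\le\gamma J(\bv z_{S^C})$ for all $\bv z\in\mathcal Z$ and $|S|\le K$. It is $\infty$ if no such number exists. The NSC of $\bP$ is $\gamma(J,\bP,K)=\gamma(J,\cN(\bP),K)$.
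\end{define}

\begin{define}
The RIC $\delta_s(\bP)$ is the least $\epsilon\ge0$ for which the restricted isometry property (RIP) $(1-\epsilon)\|\bv x\|_2^2\le\|\bP\bv x\|_2^2\le(1+\epsilon)\|\bv x\|_2^2$ holds for all $s$-sparse $\bv x$.
\end{define}
We consider matrices with $\delta_s\le\delta$ and $\delta_1\le\eta$. The case $\eta=0$ means unit norm columns. The case $\eta=\delta$ adds no assumption, since $\delta_1\le\delta_s$.

\subsection{A sampling lemma}
Cai and Zhang~\cite{CZ} apply the RIP to a dense vector by writing it as an average of sparse vectors. We use the same idea, but we need the coordinates of the random sparse vector to be uncorrelated. The next lemma shows that this costs one extra coordinate.

\begin{lem}\label{lem:sampling}
Let $s$ be a positive integer and let $\bv u\in[0,1]^N$ satisfy $\sum_iu_i\le s-1$. There is a random vector $\bv\xi\in\{0,1\}^N$ with $\sum_i\xi_i\le s$ always, $\E\xi_i=u_i$ for all $i$, and $\E\xi_i\xi_j=u_iu_j$ for all $i\ne j$.
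\end{lem}
\begin{proof}
See Appendix~\ref{app:sampling}.
\end{proof}
The case $s=N-1$ follows, by taking complements, from the tight union bound for pairwise independent events in~\cite{RN}.

\subsection{The weight function}
For $|c-1|\le\eta$ put $\alpha(c)=c-1+\delta$ and $\beta(c)=1+\delta-c$. Both lie in $[\delta-\eta,\delta+\eta]$, and their sum is $2\delta$.

\begin{define}
For $u,v\in(0,1]$ and $y\in\real$, let
\[
W(c;y,u,v)=\frac{\alpha(c)y^2}{u}+\frac{\beta(c)(1-y)^2}{v}-c(2y-1).
\]
The \emph{weight function} is
\begin{equation}\label{eq:w}
w(u,v)=\max_{|c-1|\le\eta}\ \min_{y\in\real}W(c;y,u,v)
=\max_{|c-1|\le\eta}\frac{(\alpha(c)/u-c)(\beta(c)/v+c)}{\alpha(c)/u+\beta(c)/v}.
\end{equation}
\end{define}

\begin{lem}[Properties of the weight function]\label{lem:w}
\leavevmode
\begin{enumerate}
\item $w$ is convex in $(u,v)$ and nonincreasing in each of $u$ and $v$.
\item For fixed $\eta,u,v$, it is nondecreasing and concave in $\delta$.
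\item $w(u,u)=\dfrac{\delta^2-((1+\eta)u-\eta)_+^2}{2\delta u}$. In particular, $w(1,1)=-\dfrac{1-\delta^2}{2\delta}<0$.
\end{enumerate}
\end{lem}
\begin{proof}
The function $W$ is jointly convex in $(y,u,v)$ and nonincreasing in $u$ and $v$. Minimizing over $y$ and maximizing over $c$ preserves both properties. Next, $W$ is affine in $(c,\delta)$ and nondecreasing in $\delta$. Hence $\min_yW$ is jointly concave in $(c,\delta)$, which gives part 2. For $u=v$, the quotient in~\eqref{eq:w} equals $[\delta^2-(u-(c-1)(1-u))^2]/(2\delta u)$, which gives part 3.
\end{proof}

\subsection{Admissible vectors}
We allow the coordinates to carry masses $\omega_i>0$, which act as real multiplicities. For a budget $n>0$ and $\bv x\in[0,\infty)^N$, put
\[
\Pi_n=\Big\{\bv u\in(0,1]^N:\sum_i\omega_iu_i\le n\Big\},\qquad
T_n(\bv x)=\sup_{\bv u\in\Pi_n}\sum_i\omega_iu_ix_i .
\]
For unit masses and an integer $n\le N$, $T_n(\bv x)$ is the sum of the $n$ largest entries of $\bv x$.

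\begin{define}
A vector $\bv z$ is \emph{admissible} for the budget $n$ if
\begin{equation}\label{eq:adm}
\sum_i\omega_iz_i^2\,w(u_i,v_i)\ge0\qquad\text{for all }\bv u,\bv v\in\Pi_n .
\end{equation}
The cone $\cC_n(\delta,\eta)$ consists of the admissible vectors in $\real^N$ with unit masses. The set $\cA_t(\delta,\eta)$ consists of the pairs $(r,m)$, with $r\ge1$ and $m>0$, for which the vector $(r,1)$ with masses $(1,m)$ is admissible for the budget $t$.
\end{define}

\begin{lem}\label{lem:dual}
Statements (a) and (b) below are equivalent. If $\eta<\delta$, they are also equivalent to (c).
\begin{enumerate}
\item[(a)] $\bv z$ is admissible for the budget $n$.
\item[(b)] There are $\lambda,\mu\ge0$ such that $\sum_i\omega_i\Omega(z_i^2)\ge n(\lambda+\mu)$, where
\[
\Omega(x)=\inf_{u,v\in(0,1]}\,[\,x\,w(u,v)+\lambda u+\mu v\,].
\]
\item[(c)] There are $\bv c\in[1-\eta,1+\eta]^N$ and $\bv a,\bv b\in\real^N$ with $a_i-b_i=c_iz_i$ for all $i$ and
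\begin{equation}\label{eq:cert}
T_n\Big(\Big(\frac{a_i^2}{\alpha(c_i)}\Big)_i\Big)+T_n\Big(\Big(\frac{b_i^2}{\beta(c_i)}\Big)_i\Big)\le\sum_i\omega_iz_i(a_i+b_i).
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}
Note that $\Omega$ is finite and concave on $[0,\infty)$, and that $\Omega(0)=0$.

\section{Upper bound on $J$-NSC}\label{sec:main}
The main theorem rests on the following description of null vectors.

\begin{lem}\label{lem:null}
Let $2\le s\le N$.
\begin{enumerate}
\item If $\delta_s(\bP)\le\delta$ and $\delta_1(\bP)\le\eta$, then $\cN(\bP)\subset\cC_{s-1}(\delta,\eta)$.
\item Every nonzero $\bv z\in\cC_s(\delta,\eta)$ is a null vector of some $\bP\in\real^{(N-1)\times N}$ with $\delta_s(\bP)\le\delta$.
\item Suppose in part 2 that $\eta<\delta$ and that each value taken by the entries of $\bv z$ occurs at least $\ell$ times, where $2\le\ell\le s$. If $\delta^+:=\delta+(\delta+\eta)/(\ell-1)<1$, then $\bv z$ is a null vector of a matrix with $\delta_1\le\eta$ and $\delta_s\le\delta^+$.
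\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:null}.
\end{proof}

The RIP imposes $\binom Ns$ two-sided matrix inequalities. By contrast, membership in $\cC_n$ is decided by a separable convex program with $2N$ bounded variables and two linear constraints. For unit norm columns, part 1 takes a particularly simple form: every null vector satisfies
\[
\sum_iz_i^2\,\frac{(\delta-u_i)(\delta+v_i)}{u_i+v_i}\ge0
\qquad\text{whenever }\bv u,\bv v\in(0,1]^N\text{ have sums at most }s-1 .
\]

For a sparsity promoting function $f$, define
\begin{equation}\label{eq:Gamma}
\Gamma_f(t,\delta,\eta)=\sup\Big\{\frac{g(r)}{m}:(r,m)\in\cA_t(\delta,\eta)\Big\}.
\end{equation}

\begin{thm}\label{thm:main}
Let $1\le K<s\le N$ and $L=s-K$. Suppose that $\delta_s(\bP)\le\delta$ and $\delta_1(\bP)\le\eta$.
\begin{enumerate}
\item Every function $J:\real^N\to[0,\infty)$ satisfies $\gamma(J,\bP,K)\le\gamma(J,\cC_{s-1}(\delta,\eta),K)$. Moreover,
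\begin{equation}\label{eq:sandwich}
\gamma(J,\cC_{s}(\delta,\delta),K)\le\sup_{\bv\Psi:\ \delta_s(\bv\Psi)\le\delta}\gamma(J,\bv\Psi,K)\le\gamma(J,\cC_{s-1}(\delta,\delta),K),
\end{equation}
where $\bv\Psi$ ranges over matrices with $N$ columns.
\item If $J(\bv x)=\sum_if(x_i)$ with $f$ sparsity promoting, then
\begin{equation}\label{eq:mainbound}
\gamma(J,\bP,K)\le\Gamma_f\Big(\frac{s-1}{K},\delta,\eta\Big).
\end{equation}
For $L\ge2$, the right side is at most $\frac{L}{L-1}\Gamma_f(s/K,\delta,\eta)$.
\item The bound~\eqref{eq:mainbound} is asymptotically attained for all $f$, $\delta$ and $\eta$. That is, if $K\to\infty$ and $s/K\to t>1$, then the supremum of $\gamma(J,\bv\Psi,K)$ over matrices of any size with $\delta_s\le\delta$ and $\delta_1\le\eta$ converges to $\Gamma_f(t,\delta,\eta)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The next corollary gives explicit forms of the bound.

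\begin{cor}\label{cor:explicit}
Let $t>1$ and $\tau=t-1$. Let $m_\eta(r)$ be the unique solution $m>\tau$ of
\begin{equation}\label{eq:meta}
\delta^2m^2-((1+\eta)\tau-\eta m)_+^2=(1-\delta^2)\tau r^2 .
\end{equation}
Then $\Gamma_f(t,\delta,\eta)\le\sup_{r\ge1}g(r)/m_\eta(r)<\infty$. In addition:
\begin{enumerate}
\item For $t\ge2$ and $\eta=\delta$ equality holds, and
\begin{equation}\label{eq:free}
\Gamma_f(t,\delta,\delta)=\max_{1\le r\le\sqrt{\kappa\tau}}\frac{2\delta\,g(r)}{(1-\delta)r^2+(1+\delta)\tau}.
\end{equation}
\item For unit norm columns,
\begin{equation}\label{eq:unit}
\Gamma_f(t,\delta,0)\le\sup_{r\ge1}\frac{\delta\,g(r)}{\sqrt{\tau^2+(1-\delta^2)\tau r^2}} .
\end{equation}
For $t\ge2$, the right side is strictly smaller than~\eqref{eq:free}, unless $g(r)=r$ for all $r\ge1$.
\item If $f$ is one of the functions in~\eqref{eq:examples} and $0<p<1$, then
\begin{equation}\label{eq:power}
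\Gamma_f(t,\delta,0)\le\frac{\delta\sqrt{p^p(1-p)^{1-p}}}{\tau^{1-p/2}(1-\delta^2)^{p/2}} .
\end{equation}
Equality holds whenever $1/\tau\le\kappa/\chi\le\tau$, where $\chi=(1+\sqrt{1-p})^2/p$.
\end{enumerate}
\end{cor}

\begin{proof}
The left side of~\eqref{eq:meta} is negative at $m=\tau$ and increases strictly to infinity, so $m_\eta(r)$ is well defined. It is at least a positive constant times $r$, and $g(r)\le r$, so the supremum is finite.

Let $(r,m)\in\cA_t$. If $m\le\tau$, the choice $\bv u=\bv v=(1,1)$ violates~\eqref{eq:adm}. Hence $m>\tau$. Taking $\bv u=\bv v=(1,\tau/m)$ and using Lemma~\ref{lem:w} gives~\eqref{eq:meta} with ``$\ge$'' in place of ``$=$''. Thus $m\ge m_\eta(r)$.

For part 1, put $r_*=\sqrt{\kappa\tau}\ge1$. Solving~\eqref{eq:meta} gives $m_\delta(r)=[(1-\delta)r^2+(1+\delta)\tau]/(2\delta)$ for $r\le r_*$, and $m_\delta(r)=m_\delta(r_*)r/r_*$ for $r\ge r_*$. Since $g(r)/r$ is nonincreasing, only $r\le r_*$ matters. The choice $c=1+\delta$ in~\eqref{eq:w} gives $w(u,v)\ge c(1-cu/(2\delta))$. Also $r^2u_1+mu_2\le r^2+\tau$ on $\Pi_t$. So the sum in~\eqref{eq:adm} is at least $c[r^2+m-c(r^2+\tau)/(2\delta)]$. For $r\le r_*$ this vanishes at $m=m_\delta(r)$, and therefore $(r,m_\delta(r))\in\cA_t(\delta,\delta)$.

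For part 2, we have $\delta m_0(r)=\sqrt{\tau^2+(1-\delta^2)\tau r^2}$. For $m>\tau$, the left side of~\eqref{eq:meta} is strictly larger with $\eta=\delta$ than with $\eta=0$. Hence $m_0(r)>m_\delta(r)$ for all $r$. If $g(r_0)<r_0$ for some $r_0>1$, submultiplicativity and monotonicity give $g(r)/r\to0$. The supremum in~\eqref{eq:unit} is then attained, and the strict inequality follows.

For part 3, put $q=\sqrt{1-p}$. The maximum of $r^p/m_0(r)$ over $r>0$ is attained at
\begin{equation}\label{eq:opt}
r^2=\frac{p\tau}{q^2(1-\delta^2)},\qquad m=m_0(r)=\frac{\tau}{q\delta},
\end{equation}
and equals the right side of~\eqref{eq:power}. For these $r$ and $m$, take
\[
\bv a=\tfrac12\big((1+\delta)r,\ q^{-1}+1\big),\qquad \bv b=\tfrac12\big(-(1-\delta)r,\ q^{-1}-1\big),
\]
so that $\bv a-\bv b=(r,1)$. The two conditions on $\kappa/\chi$ say exactly that $a_1\ge a_2$ and $|b_1|\ge b_2$. In particular $r\ge a_1\ge a_2\ge1$. Multiplied by $\delta$, inequality~\eqref{eq:cert} then reads
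\[
\tfrac12(1+\delta^2)r^2+\tfrac12\tau(q^{-2}+1)\le\delta^2r^2+\tau q^{-2}.
\]
By~\eqref{eq:opt} this holds with equality. Thus $(r,m)\in\cA_t(\delta,0)$.
\end{proof}

The unit lost in the order matters when $L$ is small. The following supplement, obtained by the method of~\cite{CZ}, loses nothing in the order.

\begin{prop}\label{prop:small}
If $1\le K<s\le N$, $L=s-K$, $\delta_s(\bP)\le\delta$ and $f$ is sparsity promoting, then
\[
\gamma(J,\bP,K)\le\frac{K}{L+1}\,g(\zeta_0),\qquad \zeta_0=\frac{L+1}{\sqrt{KL}}\,\frac{\delta}{\sqrt{1-\delta^2}} .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

Three remarks place these results in context.

\textbf{1)} We have $\zeta_f/\zeta_0\ge\frac{\sqrt2+1}{2}\sqrt\kappa>1$. Hence Proposition~\ref{prop:small} implies~\eqref{eq:old} for every choice of the parameters. By part 3 of Theorem~\ref{thm:main}, no bound in terms of $f,K,s,\delta_1,\delta_s$ can have a smaller limit than~\eqref{eq:mainbound}.

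\textbf{2)} Formula~\eqref{eq:free} is the baseline against which we measure the effect of the column norms. Its extremal matrices are those of~\cite{DG}. Requiring it to be less than one gives the threshold of~\cite{CZ} for $g(r)=r$, and the threshold~\eqref{eq:ZL} for $t=2$ and $g(r)=r^p$. To realize all of $\cC_s$, and to treat $\eta<\delta$, we use Gram matrices that are diagonal plus an indefinite term of rank two.

\textbf{3)} The budget $s-1$ in part 1 of Lemma~\ref{lem:null} cannot be replaced by a larger number independent of $N$. Let the columns of $\bP$ be $N>s$ unit vectors with mutual inner products $-1/(N-1)$. Then $\delta_s=(s-1)/(N-1)$, and the all-ones vector is a null vector. Constant $\bv u=\bv v$ show that it lies in $\cC_n(\delta_s,0)$ only if $n\le(s-1)N/(N-1)$.

\section{Recovery conditions on RIC, $p$, $K$ for unit norm columns}\label{sec:recovery}
For a sparsity promoting function $f$ and $t>1$, define
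\begin{equation}\label{eq:threshold}
\delta_f^*(t)=\min\left\{1,\ \inf\frac{T_t(a_1^2,a_2^2)+T_t(b_1^2,b_2^2)}{r(a_1+b_1)+g(r)(a_2+b_2)}\right\}.
\end{equation}
Here $\bv a=\bv b+(r,1)$, and $T_t$ is taken with masses $(1,g(r))$. The infimum runs over the three variables $r\ge1$ and $\bv b\in\real^2$, subject to a positive denominator.

\begin{thm}\label{thm:threshold}
Let $J(\bv x)=\sum_if(x_i)$ with $f$ sparsity promoting.
\begin{enumerate}
\item Let $K<s\le N$. If $\bP$ has unit norm columns and
\[
\delta_s(\bP)<\frac{s-1}{s}\,\delta_f^*(s/K),
\]
then every $K$-sparse vector is the unique solution of its problem $P_J$.
\item Let $\delta_f^*(t)<\delta<1$ and $s/K\to t>1$. For all large $K$, there is a matrix with unit norm columns and $\delta_s\le\delta$ for which some $K$-sparse vector is not a solution of $P_J$.
\end{enumerate}
\end{thm}

\begin{proof}
For part 1, choose $\delta$ with $\delta_s<\delta<\frac{s-1}{s}\delta_f^*(t)$, where $t=s/K$. Put $t'=(s-1)/K$. Suppose that recovery fails. By subadditivity of $f$, some nonzero null vector has $J(\bv z_S)\ge J(\bv z_{S^C})$ with $|S|\le K$. Appendix~\ref{app:two} gives $(r,m)\in\cA_{t'}(\delta,0)$ with $m\le g(r)$. By Appendix~\ref{app:mono}, $(r,g(r))\in\cA_{t'}(\delta,0)$ as well. Take $\bv a,\bv b$ from Lemma~\ref{lem:dual}(c). The left side of~\eqref{eq:cert} is positive, so the denominator in~\eqref{eq:threshold} is positive. Since $T_t\le(t/t')T_{t'}$, the quotient in~\eqref{eq:threshold} is at most $\delta s/(s-1)<\delta_f^*(t)$. This is a contradiction.

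For part 2, some $r,\bv a,\bv b$ satisfy~\eqref{eq:cert} strictly, with $\eta=0$ and $m=g(r)$. As $T_t$ is nondecreasing in $m$, the inequality persists for a slightly smaller $m$. Hence $\Gamma_f(t,\delta,0)>1$. For large $K$, Theorem~\ref{thm:main} gives a suitable matrix with a null vector satisfying $J(\bv z_S)>J(\bv z_{S^C})$ and $|S|\le K$. The vector $-\bv z_{S^C}$ has the same measurements as $\bv z_S$ and a smaller penalty.
\end{proof}

\begin{thm}\label{thm:power}
Let $f$ be one of the functions in~\eqref{eq:examples}, with $0<p<1$. Put
\[
D_p(\delta)=\left(\frac{\delta^2p^p(1-p)^{1-p}}{(1-\delta^2)^p}\right)^{1/(2-p)} .
\]
\begin{enumerate}
\item If $\bP$ has unit norm columns and $\delta_s(\bP)\le\delta$, then $P_J$ recovers all $K$-sparse vectors whenever $K<(s-1)/(1+D_p(\delta))$.
\item The threshold $\delta_f^*(t)$ is at least the root $\underline\delta\in(0,1)$ of $D_p(\underline\delta)=t-1$. For $t=2$, this root is strictly larger than the right side of~\eqref{eq:ZL}.
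\end{enumerate}
\end{thm}

\begin{proof}
The right side of~\eqref{eq:power} equals $(D_p(\delta)/\tau)^{1-p/2}$, and $D_p$ increases from $0$ to $\infty$. Part 1 now follows from~\eqref{eq:mainbound}. If $\delta_f^*(t)<\delta<1$, the previous proof gives $\Gamma_f(t,\delta,0)>1$, so $\delta>\underline\delta$. Hence $\delta_f^*(t)\ge\underline\delta$.

Now let $t=2$ and $\delta=\underline\delta$. The maximizer~\eqref{eq:opt} satisfies $r^p=m>1$, so the right side of~\eqref{eq:unit} equals one. By part 2 of Corollary~\ref{cor:explicit}, the value~\eqref{eq:free} exceeds one. This means that $\underline\delta>(r^2+1)/(r^2+2r^p-1)$ for some $r\ge1$.
\end{proof}

Lemma~\ref{lem:null} also applies when the NSC does not govern recovery. For any penalty $J$ and any class $\mathcal X$ of signals, let $\mathcal D$ be the set of $\bv z\ne\bv0$ with $J(\bv x+\bv z)\le J(\bv x)$ for some $\bv x\in\mathcal X$. If $\mathcal D$ misses $\cC_{s-1}(\delta,\delta)$, then every matrix with $\delta_s\le\delta$ recovers all of $\mathcal X$ uniquely. If $\mathcal D$ meets $\cC_s(\delta,\delta)$, then some such matrix does not.

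\section{Numerical results}\label{sec:numerical}
The numbers below are evaluations of the preceding formulas. No simulation is involved.

\subsection{Comparison of the NSC bounds}
Take $f(x)=\ln(1+|x|^{1/2})$, $s=4K$ and $K\to\infty$, so that $C_f\to3/2$ in~\eqref{eq:old}. The equality condition in~\eqref{eq:power} holds in all three rows below. The last two columns are therefore the true limiting worst-case values.
\begin{center}
\begin{tabular}{c|ccc}
$\delta$ & bound~\eqref{eq:old} & $\Gamma_f(4,\delta,\delta)$ & $\Gamma_f(4,\delta,0)$\\ \hline
$0.4$ & $0.482$ & $0.177$ & $0.130$\\
$0.6$ & $0.723$ & $0.265$ & $0.208$\\
$0.8$ & $1.181$ & $0.385$ & $0.320$
\end{tabular}
\end{center}

\subsection{Comparison of the thresholds on $\delta_{2K}$}
For $s=2K\to\infty$, the recovery conditions in~\cite[Section~4]{Muk} tend to $\delta_{2K}<0.356$. The next table compares~\eqref{eq:ZL} with $\delta_f^*(2)$ for the functions~\eqref{eq:examples}. The lower ends of the intervals come from Theorem~\ref{thm:power}. The upper ends come from inserting the listed $r$ and $\bv b$ in~\eqref{eq:threshold}.
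\begin{center}
\begin{tabular}{c|c|c|cc}
$p$ & threshold~\eqref{eq:ZL} & interval containing $\delta_f^*(2)$ & $r$ & $\bv b$\\ \hline
$3/4$ & $0.7836$ & $[0.8390,\,0.8436]$ & $1.3^4$ & $(-0.325,\,0.325)$\\
$1/2$ & $0.8576$ & $[0.9101,\,0.9116]$ & $1.5^2$ & $(-0.14,\,0.14)$\\
$1/4$ & $0.9296$ & $[0.9609,\,0.9611]$ & $1.2^4$ & $(-0.045,\,0.07)$
\end{tabular}
\end{center}
For $p=1/2$, Theorem~\ref{thm:threshold} allows a larger $\delta_{2K}$ than~\eqref{eq:ZL} as soon as $K\ge9$. For smaller $K$, the factor $(s-1)/s$ outweighs the gain.

\section{Conclusion}
We described the null vectors of restricted isometries up to one unit in the order. This gives an NSC bound for every penalty, together with a matching lower bound at the next order. For separable concave penalties it determines the limiting worst-case NSC as a function of $\delta_1$, $\delta_s$ and the scale function, and the limiting recovery threshold for unit norm columns. We have not determined the exact worst case at a fixed $K$. When $\eta<\delta$, our construction controls the column norms only for vectors with repeated entries. Closing these gaps, and using the RICs of all orders simultaneously, are natural next problems.

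\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}
We must show that $((u_i)_i,(u_iu_j)_{i<j})$ lies in the convex hull of the corresponding vectors for binary $\bv\xi$ with at most $s$ ones. By the separation theorem, it suffices to prove the following claim. \emph{If a multilinear polynomial $F$ of degree at most two is nonnegative at all binary vectors with at most $s$ ones, then $F\ge0$ on $\{\bv u\in[0,1]^N:\sum_iu_i\le s-1\}$.}

\subsection{Reduction at a minimizer}
Among the minimizers of $F$ on this polytope, choose $\bv u$ with the largest coordinate sum. Let $I=\{i:0<u_i<1\}$. If $I$ is empty, then $F(\bv u)\ge0$. Otherwise $\sum_iu_i=s-1$. Indeed, if the sum were smaller, $F$ would be affine in a coordinate $i\in I$ with an interior minimum. It would then be constant in that coordinate, and we could increase $u_i$.

Freeze the coordinates outside $I$, and regard $F$ and $\bv u$ as defined on $\real^I$. The number $n=\sum_{i\in I}u_i$ is a positive integer, $|I|\ge n+1$, and $F\ge0$ at binary vectors with at most $n+1$ ones. Small perturbations of $\bv u$ with zero sum are feasible. The optimality conditions therefore give
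\[
F(\bv u+\bv x)=F(\bv u)+\lambda\sum_{i\in I}x_i+\bv x^\top\bv H\bv x
\]
for some $\lambda\in\real$. Here $\bv H$ is symmetric, has zero diagonal, and is positive semidefinite on the zero-sum subspace. On that subspace write $\langle\bv x,\bv x'\rangle=\bv x^\top\bv H\bv x'$, and let $\|\cdot\|$ be the associated seminorm.

The vectors $\bv d_i=\bv e_i-\bv u/n$ have zero sum and satisfy $\sum_{i\in I}u_i\bv d_i=\bv0$. For $S\subset I$ with $|S|=n+1$, put
\[
Q(S)=\sum_{i,j\in S,\ i\ne j}\langle\bv d_i,\bv d_j\rangle
=\bv1_S^\top\bv H\bv1_S-2\bv u^\top\bv H\bv1_S+\frac{n+1}{n}\bv u^\top\bv H\bv u .
\]
The second equality uses the zero diagonal. Expanding $F(\bv0)$ and $F(\bv1_S)$ around $\bv u$, the linear terms cancel and we obtain
\[
0\le\frac{F(\bv0)+nF(\bv1_S)}{n+1}=F(\bv u)+\frac{n}{n+1}Q(S).
\]
It remains to find $S$ with $Q(S)\le0$.

\subsection{An exchange argument}
Let $S$ minimize $Q$. Put
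\[
\bv\sigma=\sum_{i\in S}\bv d_i,\qquad \bv\nu=\sum_{i\in S}u_i\bv d_i,\qquad
\theta=\sum_{j\in I\setminus S}u_j,\qquad V=\sum_{i\in S}(1-u_i)\|\bv d_i\|^2 .
\]
Then
\[
\sum_{i\in S}(1-u_i)=1+\theta,\qquad \sum_{i\in S}(1-u_i)\bv d_i=\bv\sigma-\bv\nu,\qquad \sum_{j\in I\setminus S}u_j\bv d_j=-\bv\nu .
\]
We show that $\|\bv\sigma\|^2\le V$. If $S=I$, then $\theta=0$ and $\bv\nu=\bv0$, and this is Jensen's inequality. Otherwise $\theta>0$. Exchanging $i\in S$ for $j\in I\setminus S$ cannot decrease $Q$, so $\langle\bv d_j-\bv d_i,\bv\sigma-\bv d_i\rangle\ge0$. Multiplying by $(1-u_i)u_j$ and summing over $i$ and $j$ gives
\[
0\le\sum_{i\in S}(1-u_i)\langle-\bv\nu-\theta\bv d_i,\bv\sigma-\bv d_i\rangle=-\|\bv\nu\|^2+\theta(V-\|\bv\sigma\|^2).
\]
So $\|\bv\sigma\|^2\le V$ in both cases. Since $V\le\sum_{i\in S}\|\bv d_i\|^2$, we get $Q(S)=\|\bv\sigma\|^2-\sum_{i\in S}\|\bv d_i\|^2\le0$. \qed

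\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
\textbf{(a)$\Leftrightarrow$(b).} Minimizing the sum in~\eqref{eq:adm} is a convex program with a finite value, by Lemma~\ref{lem:w}. Its two budget constraints can be satisfied strictly. By Lagrange duality~\cite[Section~28]{Rock}, its value equals the attained maximum of $\sum_i\omega_i\Omega(z_i^2)-n(\lambda+\mu)$ over $\lambda,\mu\ge0$.

For the rest of the proof, assume $\eta<\delta$. Write $\alpha_i=\alpha(c_i)>0$, $\beta_i=\beta(c_i)>0$ and $\langle\bv x,\bv x'\rangle=\sum_i\omega_ix_ix_i'$.

\textbf{(c)$\Rightarrow$(a).} Apply $\alpha x^2/u\ge2ax-ua^2/\alpha$ to the two quadratic terms of $z_i^2W$. Since $a_i-b_i=c_iz_i$, the terms containing $y$ cancel, and
\[
z_i^2W(c_i;y,u_i,v_i)\ge z_i(a_i+b_i)-u_ia_i^2/\alpha_i-v_ib_i^2/\beta_i\qquad\text{for all }y .
\]
The same lower bound holds for $z_i^2w(u_i,v_i)$. Summing with weights $\omega_i$ gives~\eqref{eq:adm}.

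\textbf{(a)$\Rightarrow$(c).} The function $\sum_i\omega_iz_i^2W(c_i;y_i,u_i,v_i)$ is affine in $\bv c$, which ranges over a compact box. It is continuous and convex in $(\bv y,\bv u,\bv v)\in\real^N\times\Pi_n\times\Pi_n$. By (a), its maximum over $\bv c$ is always nonnegative. The minimax theorem~\cite{Sion} gives a single $\bv c$ for which it is nonnegative at all $(\bv y,\bv u,\bv v)$. Fix this $\bv c$, put $h_i=c_iz_i$, and define
\[
P(\bv x)=\inf_{\bv u\in\Pi_n}\sum_i\frac{\omega_i\alpha_ix_i^2}{u_i},\qquad
R(\bv x)=\inf_{\bv v\in\Pi_n}\sum_i\frac{\omega_i\beta_ix_i^2}{v_i}.
\]
These are weighted versions of the squared $k$-support norm~\cite{AFS,MPS}. They are finite and convex, and they grow quadratically. The choice of $\bv c$ gives
\[
G(\bv x):=P(\bv x)+R(\bv z-\bv x)-\langle\bv h,2\bv x-\bv z\rangle\ge0\qquad\text{for all }\bv x .
\]
To see this, write $x_i=y_iz_i$ where $z_i\ne0$; the other coordinates contribute nonnegative terms.

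Let $\bv x$ minimize $G$. There are subgradients $2\bv a\in\partial P(\bv x)$ and $2\bv b\in\partial R(\bv z-\bv x)$, with respect to $\langle\cdot,\cdot\rangle$, such that $\bv a-\bv b=\bv h$. Let $A$ and $B$ be the two terms on the left of~\eqref{eq:cert}. Exchanging two suprema gives
\[
2\langle\bv a,\bv x\rangle-P(\bv x)=\sup_{\bv x'}\,[2\langle\bv a,\bv x'\rangle-P(\bv x')]=\sup_{\bv u\in\Pi_n}\sum_i\frac{\omega_iu_ia_i^2}{\alpha_i}=A .
\]
In the same way, $2\langle\bv b,\bv z-\bv x\rangle-R(\bv z-\bv x)=B$. Adding the two identities gives $A+B=\langle\bv a+\bv b,\bv z\rangle-G(\bv x)$, which implies~\eqref{eq:cert}. \qed

\section{Proof of Lemma~\ref{lem:null}}\label{app:null}
All masses equal one in this section.

\subsection{Null vectors are admissible}
Let $c_i=\|\bP\bv e_i\|_2^2\in[1-\eta,1+\eta]$, and let $\bv u,\bv v\in\Pi_{s-1}$. Take $\bv\xi$ from Lemma~\ref{lem:sampling}. For $\bv x\in\real^N$, the random vector $\bv X$ with entries $x_i\xi_i/u_i$ is $s$-sparse, and
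\[
\E\|\bv X\|_2^2=\sum_i\frac{x_i^2}{u_i},\qquad
\E\|\bP\bv X\|_2^2=\|\bP\bv x\|_2^2+\sum_ic_ix_i^2\Big(\frac1{u_i}-1\Big).
\]
Apply the lower RIP bound with $\bv u$ and the upper RIP bound with $\bv v$. This gives, for every $\bv x\in\real^N$,
\[
\sum_i\Big(c_i-\frac{\alpha(c_i)}{u_i}\Big)x_i^2\le\|\bP\bv x\|_2^2\le\sum_i\Big(c_i+\frac{\beta(c_i)}{v_i}\Big)x_i^2 .
\]
Let $\bP\bv z=\bv0$ and $x_i=y_iz_i$. Then $\|\bP\bv x\|_2=\|\bP(\bv z-\bv x)\|_2$. The lower bound for $\bv x$ and the upper bound for $\bv z-\bv x$ combine to give $\sum_iz_i^2W(c_i;y_i,u_i,v_i)\ge0$. Minimize over each $y_i$ and use $\min_yW(c_i;y,u_i,v_i)\le w(u_i,v_i)$. This proves part 1.

\subsection{Admissible vectors are null vectors}
Suppose first that $\eta<\delta$. Take $\bv a,\bv b,\bv c$ from Lemma~\ref{lem:dual}(c) with $n=s$, and let $A,B$ be the two terms on the left of~\eqref{eq:cert}. Scale $\bv z,\bv a,\bv b$ together so that $\sum_ic_iz_i^2=1$. Put
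\[
\bv h=\bv a-\bv b,\qquad \sigma=\bv b^\top\bv z,\qquad
\bv k=\bv b-\sigma\bv h=\bv a-(1+\sigma)\bv h,\qquad \rho=B+\sigma^2 .
\]
Then $\bv h^\top\bv z=1$ and $\bv k^\top\bv z=0$. Inequality~\eqref{eq:cert} says $A+B\le1+2\sigma$, that is, $A+\rho\le(1+\sigma)^2$. It also gives $\bv a^\top\bv z=1+\sigma\ge1/2$, so $A>0$.

If $\bv b\ne\bv0$, then $B,\rho>0$, and we set $\bv E=\bv h\bv h^\top-\bv k\bv k^\top/\rho$. By the Cauchy--Schwarz inequality, every $\bv x$ satisfies
\begin{align*}
(1+\sigma)^2(\bv h^\top\bv x)^2=(\bv a^\top\bv x-\bv k^\top\bv x)^2&\le(A+\rho)\Big(\frac{(\bv a^\top\bv x)^2}{A}+\frac{(\bv k^\top\bv x)^2}{\rho}\Big),\\
(\bv k^\top\bv x)^2=(\bv b^\top\bv x-\sigma\bv h^\top\bv x)^2&\le\rho\Big(\frac{(\bv b^\top\bv x)^2}{B}+(\bv h^\top\bv x)^2\Big).
\end{align*}
Therefore
\begin{equation}\label{eq:E}
-\bv b\bv b^\top/B\preceq\bv E\preceq\bv a\bv a^\top/A .
\end{equation}
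If $\bv b=\bv0$, then $\bv a=\bv h$ and $A\le1$. In that case we set $\bv E=\bv h\bv h^\top$, and~\eqref{eq:E} holds with its left side read as zero.

Let $\bv G=\operatorname{diag}(\bv c)-\bv E$. Then $\bv G\bv z=\bv0$. Also $\bv G\succeq0$, because $(\bv h^\top\bv x)^2\le\sum_ic_ix_i^2$. For $s$-sparse $\bv x$, the Cauchy--Schwarz inequality gives
\[
(\bv a^\top\bv x)^2\le A\sum_i\alpha(c_i)x_i^2,\qquad(\bv b^\top\bv x)^2\le B\sum_i\beta(c_i)x_i^2 .
\]
With~\eqref{eq:E}, this yields $(1-\delta)\|\bv x\|_2^2\le\bv x^\top\bv G\bv x\le(1+\delta)\|\bv x\|_2^2$. Since $\bv G$ has rank at most $N-1$, it factors as $\bP^\top\bP$ with $\bP\in\real^{(N-1)\times N}$.

If $\eta=\delta$, then $\bv z\in\cC_s(\delta',\eta)$ for every $\delta'\in(\delta,1)$, by Lemma~\ref{lem:w}. The corresponding matrices $\bv G$ are bounded. A limit point as $\delta'\downarrow\delta$ is the required Gram matrix. This proves part 2.

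\subsection{Correcting the column norms}
Let $S$ be any set of $\ell\le s$ indices. Then $\sum_{i\in S}a_i^2\le(\delta+\eta)A$ and $\sum_{i\in S}b_i^2\le(\delta+\eta)B$. So~\eqref{eq:E} gives $|\sum_{i\in S}E_{ii}|\le\delta+\eta$. Consequently, the mean $\epsilon_D$ of $E_{ii}$ over a level set $D$ of $\bv z$ satisfies $|\epsilon_D|\le(\delta+\eta)/\ell$.

Let $\bar{\bv G}$ be the average of $\bv G$ over all coordinate permutations that fix $\bv z$. It is positive semidefinite, annihilates $\bv z$, and obeys the same bounds on $s$-sparse vectors. Let $\bv P_D$ be the orthogonal projection onto the zero-sum vectors supported in $D$, and put
\[
\bv G'=\bar{\bv G}+\sum_D\frac{|D|}{|D|-1}\,\epsilon_D\bv P_D .
\]
For $i\in D$, the entry $G'_{ii}$ is the mean of $\bv c$ over $D$, so it lies in $[1-\eta,1+\eta]$. We still have $\bv G'\bv z=\bv0$. The added term has operator norm at most $(\delta+\eta)/(\ell-1)$, so $\bv G'$ obeys the RIP bounds with constant $\delta^+$.

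It remains to check that $\bv G'\succeq0$. By permutation invariance, $\bv G'$ acts as a scalar on the range of each $\bv P_D$. That range contains a nonzero $2$-sparse vector, so the scalar is at least $1-\delta^+>0$. On the orthogonal complement of these ranges, $\bv G'$ agrees with $\bar{\bv G}$. Hence $\bv G'$ is a Gram matrix, and part 3 follows. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Part 1 is immediate from parts 1 and 2 of Lemma~\ref{lem:null}.

\subsection{Reduction to two levels}\label{app:two}
Let $\bv z\ne\bv0$ be a null vector and let $|S|\le K$. We find $(r,m)\in\cA_{(s-1)/K}(\delta,\eta)$ with $J(\bv z_S)/J(\bv z_{S^C})\le g(r)/m$. This proves~\eqref{eq:mainbound}.

The vector $\bv z$ is not $K$-sparse, since $\delta_s<1$. We may assume that $S$ indexes $K$ entries of largest magnitude, since this choice maximizes the ratio. Lemmas~\ref{lem:null} and~\ref{lem:dual} give $\lambda,\mu\ge0$ with $\sum_i\Omega(z_i^2)\ge(s-1)(\lambda+\mu)$.

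Let $\bar z=\|\bv z_S\|_2/\sqrt K$. Among the nonzero magnitudes $|z_i|$ with $i\notin S$, let $x$ maximize $\Omega(x^2)/f(x)$. Put
\[
r=\frac{\bar z}{x}\ge1,\qquad m=\frac{J(\bv z_{S^C})}{Kf(x)}>0 .
\]
Concavity of $\Omega$ gives $\sum_{i\in S}\Omega(z_i^2)\le K\Omega(\bar z^2)$. The choice of $x$ and $\Omega(0)=0$ give $\sum_{i\notin S}\Omega(z_i^2)\le Km\,\Omega(x^2)$. Hence
\[
\Omega(\bar z^2)+m\,\Omega(x^2)\ge\frac{s-1}{K}(\lambda+\mu).
\]
By Lemma~\ref{lem:dual}, the vector $(\bar z,x)$ with masses $(1,m)$ is admissible for the budget $(s-1)/K$. Admissibility is invariant under scaling, so $(r,m)\in\cA_{(s-1)/K}$. Finally, $f$ is concave and nondecreasing, so
\[
J(\bv z_S)\le Kf(\bar z)\le Kg(r)f(x)=\frac{g(r)}{m}J(\bv z_{S^C}).
\]

\subsection{Dependence on $m$ and $t$}\label{app:mono}
Let $t\ge1$ and $(r,m)\in\cA_t$, with multipliers $\lambda,\mu$ as in Lemma~\ref{lem:dual}(b). Since $w(1,1)<0$, we have $\Omega(r^2)<\lambda+\mu$. Therefore
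\begin{equation}\label{eq:pos}
m\,\Omega(1)>(t-1)(\lambda+\mu)\ge0 .
\end{equation}
It follows that $(r,m')\in\cA_t$ for all $m'\ge m$. For $\tilde t>t>1$, it also follows that $(r,m(\tilde t-1)/(t-1))\in\cA_{\tilde t}$, with the same multipliers. Since $\cA_{\tilde t}\subset\cA_t$, we obtain
\[
\Gamma_f(\tilde t,\delta,\eta)\le\Gamma_f(t,\delta,\eta)\le\frac{\tilde t-1}{t-1}\,\Gamma_f(\tilde t,\delta,\eta).
\]
This completes part 2. It also shows that $\Gamma_f$ is continuous in $t>1$. Hence the upper limit in part 3 is at most $\Gamma_f(t,\delta,\eta)$.

\subsection{Attaining the bound}
Fix $(r,m)\in\cA_t(\delta,\eta)$ and $m'>m$. By~\eqref{eq:pos},
\begin{equation}\label{eq:strict}
\Omega(r^2)+m'\,\Omega(1)>t(\lambda+\mu).
\end{equation}
If $\eta=\delta$, put $\delta'=\delta$. If $\eta<\delta$, note that $\Omega(x)$ is a finite concave function of $\delta$ on $(\eta,1)$, by Lemma~\ref{lem:w}. It is therefore continuous, and~\eqref{eq:strict} persists for some $\delta'\in(\eta,\delta)$.

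Let $\bv z$ have $K$ entries equal to $r$ and $\lceil m'K\rceil$ entries equal to $1$. For large $K$, inequality~\eqref{eq:strict} and Lemma~\ref{lem:dual} give $\bv z\in\cC_s(\delta',\eta)$. Its length exceeds $s$, since otherwise the all-ones choice of $\bv u$ and $\bv v$ would violate~\eqref{eq:adm}.

If $\eta=\delta$, apply part 2 of Lemma~\ref{lem:null}. Otherwise apply part 3 with $\ell=\min\{K,\lceil m'K\rceil\}\to\infty$. In both cases, for large $K$ we get a matrix $\bv\Psi$ with $\bv\Psi\bv z=\bv0$, $\delta_1\le\eta$ and $\delta_s\le\delta$. All multiples of $\bv z$ are null vectors, so
\[
\gamma(J,\bv\Psi,K)\ge\sup_{y>0}\frac{Kf(ry)}{\lceil m'K\rceil f(y)}=\frac{K g(r)}{\lceil m'K\rceil}\longrightarrow\frac{g(r)}{m'} .
\]
Let $m'\downarrow m$ and take the supremum over $\cA_t$. This proves part 3. \qed

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}
We use~\cite[Lemma~1.1]{CZ} in the following form. If $k\ge1$ is an integer, $\|\bv x\|_\infty\le\theta$ and $\|\bv x\|_1\le k\theta$, then $\bv x=\E\bv X$ for a random $k$-sparse vector $\bv X$ with $\|\bv X\|_\infty\le\theta$ and support inside that of $\bv x$.

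Let $\bv z\ne\bv0$ be a null vector, and let $S$ index $K$ entries of largest magnitude. Put $y=\|\bv z_S\|_2/(\zeta_0\sqrt K)$, so that
\begin{equation}\label{eq:head}
\|\bv z_S\|_2^2=\frac{(L+1)^2}{L}\,\frac{\delta^2y^2}{1-\delta^2}.
\end{equation}
We claim that $\sum_{i\notin S}\min\{|z_i|/y,1\}\ge L+1$. Given the claim, concavity yields $J(\bv z_{S^C})\ge(L+1)f(y)$ and $J(\bv z_S)\le Kf(\zeta_0y)\le Kg(\zeta_0)f(y)$. These two bounds prove the proposition.

Suppose that the claim fails. Let $S'=\{i\notin S:|z_i|\ge y\}$ and $k=L-|S'|\ge0$. Put $\bv x=\bv z_{S\cup S'}$ and $\bv x'=\bv z-\bv x$. Then $\|\bv x'\|_\infty<y$ and $\|\bv x'\|_1<(k+1)y$.

If $k\ge1$, write $\bv x'=\E\bv X$ with $\bv X$ being $k$-sparse and $\|\bv X\|_\infty<(k+1)y/k$. Then
\[
\|\bv X\|_2^2<\frac{(k+1)^2}{k}\,y^2\le\frac{(L+1)^2}{L}\,y^2 .
\]
Since $\E\,\bP(\bv x+\bv X)=\bv0$, the two numbers $\E\|\bP((1\pm1/\delta)\bv x+\bv X)\|_2^2$ are equal. Apply the lower RIP bound for the plus sign and the upper one for the minus sign. This gives $\|\bv x\|_2^2\le\frac{\delta^2}{1-\delta^2}\E\|\bv X\|_2^2$, which contradicts~\eqref{eq:head}.

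If $k=0$, then $\|\bv z_{S'}\|_2\ge y$, and $\bv x'=\E\bv X$ with $\bv X$ being $1$-sparse and $\|\bv X\|_2<y$. Put $\theta=(1-\delta)/(2\delta)$. We have $\bP((1+\theta)\bv z_S+\bv z_{S'})=\E\,\bP(\theta\bv z_S-\bv X)$. The RIP and Jensen's inequality give
\[
(1-\delta)\big((1+\theta)^2\|\bv z_S\|_2^2+y^2\big)<(1+\delta)\big(\theta^2\|\bv z_S\|_2^2+y^2\big).
\]
This simplifies to $\|\bv z_S\|_2^2<4\delta^2y^2/(1-\delta^2)$. It contradicts~\eqref{eq:head}, because $(L+1)^2\ge4L$. \qed

\end{document}
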